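\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{An oracle inequality for the median heuristic\\ in regularized kernel two-sample tests}
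\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median heuristic sets the bandwidth of a kernel without looking at the labels, and the resulting two-sample test can be far less powerful than one with a well-chosen bandwidth.
We show that ridge regularization of the Gram matrix can recover this loss, for each individual pair of distributions.
Assume that the pooled distribution has sub-Gaussian tails and is evenly spread, in the sense of a doubling and a covering condition.
Let $N$ be the sample size at which the maximum mean discrepancy with the best Gaussian bandwidth reaches a signal-to-noise ratio of order one.
Then a regularized test built on the exponential kernel at the median heuristic attains any prescribed power with $O(N\sqrt{\log\log N}+\kappa^4N^2)$ observations, where $\kappa\leq 1$ is an $L^4$ distance between the two distributions.
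The second term is negligible for local alternatives, and no test can improve the first in the worst case.
No smoothness is assumed, and the constants do not depend on the ambient dimension.
With $N\sqrt{\log N}$ in place of $N$, the same test competes with all scale mixtures of Gaussian kernels.
The Gaussian kernel at the median heuristic has the same guarantee for bounded densities on a cube of fixed dimension, but in general its signal-to-noise ratio can be exponentially worse for every ridge parameter.
\end{abstract}

\section{Introduction}

A kernel two-sample test decides whether two distributions $P$ and $Q$ are equal by estimating their maximum mean discrepancy (MMD) from a Gram matrix \citep{Gre12a}.
The kernel is usually a radial basis function (RBF) kernel $k(x,y)=f(\norm{x-y}/\nu)$, such as the Gaussian kernel or the exponential (Laplace) kernel, and the power of the test depends strongly on the bandwidth~$\nu$.

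There are two classical ways of choosing $\nu$.
The \emph{median heuristic} takes it of the order of the median distance between two observations.
The alternative is to maximize a \emph{power criterion}, the squared MMD divided by a standard deviation \citep{Gre12b}.
\citet{GJK17} proved that the median heuristic is asymptotically normal around a fixed value, and compared it with the maximizer of the power criterion for univariate Gaussian distributions.
They called for rigorous statements on the optimality of bandwidth choice, and they suspected that the median is too large whenever $P$ and $Q$ are not well separated.

For the plain MMD statistic, later work supports this suspicion.
The median heuristic is adequate against mean shifts in high dimension \citep{Ram15}, but a fixed kernel is suboptimal against nonparametric alternatives \citep{BLY21,LY19}.
One remedy is to aggregate tests over a grid of shrinking bandwidths \citep{FLR13,LY19,Sch23}.
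Another is to normalize the MMD by a regularized covariance operator, as proposed by \citet{HBM07}.
\citet{BLY21} and \citet{HSL24} proved that such tests are minimax optimal over classes of alternatives defined through the kernel itself, and \citet{Lac26} study a spectrally truncated version.
The closest work to ours is that of \citet{HS26}, who compare the two remedies and obtain adaptive minimax rates, over Sobolev balls among other classes.
These optimality results concern the worst case over a smoothness class.
They do not say whether, for a \emph{given} pair $(P,Q)$, a test that keeps the median heuristic can match the bandwidth that is best for this pair.

Our aim is to answer this question.
We compute a single Gram matrix, with the exponential kernel and the median heuristic, and we test with a few ridge regularizations of it.
Suppose that $(P+Q)/2$ has sub-Gaussian tails and is evenly spread (Assumption~\ref{ass}).
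Let $N$ be the sample size prescribed by the power criterion for the Gaussian kernel whose bandwidth is chosen with full knowledge of $P$ and $Q$.
We prove that our test is powerful as soon as
\[
n\gtrsim N\sqrt{\log\log N}+\kappa^4N^2\, ,
\]
where $\kappa\leq1$ is an $L^4$ distance between $P$ and $Q$.
When $\kappa^4N\leq 1$, which includes local alternatives, the price is thus a factor $\sqrt{\log\log N}$, and we show that every test has to pay it for some pairs.
The difference between $P$ and $Q$ may be arbitrarily rough and may live at any scale, and the data may lie on a manifold or a fractal in a space of any dimension.

That a roughness penalty acts like a bandwidth is an old idea in spline smoothing \citep{Sil84}.
Our main tool turns it into an inequality between kernel integral operators that does not involve the ambient dimension.
The proof uses analytic continuation in the bandwidth.

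Section~\ref{sec:setting} describes the assumption, the benchmark and the test.
Section~\ref{sec:main} contains the operator inequality, the oracle inequality that follows from it, a version for the Gaussian kernel, and two lower bounds.
Section~\ref{sec:scenarios} examines two scenarios in which regularization is not enough.
The main text gives sketches of the proofs, and the Appendix gives them in full.

\section{Setting}
\label{sec:setting}

Let $\X$ be $\Reals^d$ or a separable Hilbert space.
We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ in $\X$.
Let $R=(P+Q)/2$ be the pooled distribution, and let $Z,Z'\sim R$ be independent.
There is a function $u:\X\to[-1,1]$ with $P=(1+u)R$ and $Q=(1-u)R$.
We set
\[
\chi=\norm{u}_{L^2(R)}\, ,\qquad \kappa=\norm{u}_{L^4(R)}\, ,
\]
so that $\chi\leq\kappa\leq1$.
Since $\chi$ is equivalent to the Hellinger distance, a likelihood ratio test that knows $P$ and $Q$ needs of the order of $\chi^{-2}$ observations.
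We write $L(x)=\log(\mathrm{e}+x)$ and $LL(x)=L(L(x))$.

Our only assumption concerns $R$.
Let $V(r)=\sup_{x\in\X}\Prob(\norm{Z-x}\leq r)$ be the largest mass of a ball of radius $r$.

\begin{assumption}[\textbf{Evenly spread sample}]
\label{ass}
There is a constant $A\geq1$ such that
\begin{itemize}
\item[(i)] $\E\exp(\norm{Z-Z'}^2)\leq A$ and $V(1/A)\leq 1/4$;
\item[(ii)] $V(2r)\leq AV(r)$ for all $r>0$;
\item[(iii)] for each $r\in(0,1]$, some set $\mathcal{C}_r$ of at most $A/V(r)$ points satisfies $\E\dist(Z,\mathcal{C}_r)^2\leq r^2$.
\end{itemize}
\end{assumption}

The test and the class of competitors below are invariant under rescaling, so the assumption may be checked in any unit of length.
Condition~(i) says that the median distance is comparable to the overall spread of the data.
Condition~(ii) bounds the intrinsic dimension, which may vary with the scale.
Condition~(iii) says that most of the mass can be covered about as economically as the heaviest ball allows.
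Here are three examples.
\begin{itemize}
\item The support of $R$ is bounded and can be covered by $O(r^{-\gamma})$ balls of radius $r\leq 1$, and every such ball has mass $O(r^\gamma)$.
Then $V(r)\asymp r^\gamma$.
This includes bounded densities on compact manifolds of dimension $\gamma$, and $A$ does not depend on the ambient dimension.
\item $R$ has a bounded density on $\Reals^d$ and sub-Gaussian tails, as in the two scenarios of \citet{GJK17}.
Then $V(r)\asymp r^d$ for $r\leq1$, and (iii) is the classical bound $O(M^{-2/d})$ on the squared error of quantization with $M$ points \citep[Section~6]{GL00}.
\item $R$ is an equal mixture of Gaussian blobs of width of order $\eta\leq 1/(4b)$, centered on a regular $b\times b$ grid of the unit square with $b\geq3$.
Then $V(r)\asymp r^2+b^{-2}\min(1,r/\eta)^2$ for $r\leq1$, and $A$ does not depend on $b$ or $\eta$.
This is the standard example of failure of the median heuristic \citep{Gre12b}.
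\end{itemize}
Throughout, $c$ and $C$ are positive constants that may change from line to line.
Unless stated otherwise they depend only on $A$ and, in statements about our test, on the level $a\in(0,1)$ and the type II error $\beta\in(0,1)$.

\subsection{Kernel two-sample test and the power criterion}

Write $g_t(x,y)=\exp(-t\norm{x-y}^2)$ for the Gaussian kernel with bandwidth $(2t)^{-1/2}$.
By an \emph{RBF kernel} we mean a scale mixture $k=\int g_t\,\mathrm{d}\mu(t)$, with $\mu$ a finite positive measure on $[0,\infty)$.
These are the continuous radial kernels that are positive semi-definite in every dimension \citep{Sch38}.
They include the Gaussian, exponential, Mat\'ern and rational quadratic kernels of every bandwidth, and their positive combinations.

For $z=(x,y)$ and $z'=(x',y')$, let $h(z,z')=k(x,x')+k(y,y')-k(x,y')-k(x',y)$.
When $z$ and $z'$ are independent with law $P\otimes Q$, the mean of $h$ is $\MMD^2$.
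The quadratic-time estimate of this quantity is
\[
U_n=\frac{1}{n(n-1)}\sum_{i\neq l}h\bigl((X_i,Y_i),(X_l,Y_l)\bigr)\, .
\]
The power criterion of \citet{Gre12b}, one of the two used by \citet{GJK17}, is $\MMD^2/\sigma_\ell$ with $\sigma_\ell^2=2\Var h$.
When $\MMD>0$ we define
\[
N(k)=\frac{(\E h^2)^{1/2}}{\E h}=\Bigl(1+\frac{\sigma_\ell^2}{2\,\MMD^4}\Bigr)^{1/2}\, .
\]
Maximizing the power criterion is the same as minimizing $N(k)$.
Although this criterion was designed for the linear-time statistic, $N(k)$ is the natural sample size for $U_n$.
Indeed $\Var U_n\geq\sigma_\ell^2/n^2$, so the mean of $U_n$ is below its standard deviation as long as $n<\sigma_\ell/\MMD^2$.
For Gaussian kernels, Prop.~\ref{prop:necessary} turns this into a bound on the power.

\subsection{Median heuristic and regularization}

Let $Z_1,\dots,Z_{2n}$ be the pooled sample $X_1,\dots,X_n,Y_1,\dots,Y_n$.
Following \citet{GJK17}, let $H_n$ be the median of the $\norm{Z_i-Z_l}^2$ for $i<l$, and set $\hat\nu=\sqrt{H_n/2}$.
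Let $K$ be the Gram matrix of the pooled sample for the kernel $k_{\hat\nu}$.
Unless stated otherwise,
\[
k_\nu(x,y)=\exp(-\norm{x-y}/\nu)\, .
\]
Let $J$ be the orthogonal projection of $\Reals^{2n}$ onto the vectors with zero sum.
The regularized Gram matrix is
\[
S_\lambda=JKJ\,(JKJ+\lambda I)^{-1}\, ,\qquad\lambda>0\, ,
\]
and $S_0$ is its limit as $\lambda\to0$.
For each integer $j\geq 0$, we choose the ridge parameter that leaves $2^j$ degrees of freedom, $\hat\lambda_j=\inf\{\lambda>0:\tr S_\lambda\leq 2^j\}$.
We then form the quadratic-time statistic with $S=S_{\hat\lambda_j}$ in place of $K$:
\[
W_j=\sum_{1\leq i\neq l\leq n}\bigl(S_{i,l}+S_{n+i,n+l}-S_{i,n+l}-S_{n+i,l}\bigr)\, .
\]
The \emph{regularized median test} rejects $P=Q$ if $\hat\nu>0$ and, for some $j$,
\begin{equation}
\label{eq:test}
W_j>4\sqrt{2^jx_j}+4x_j\, ,\qquad\text{where } x_j=\log\frac{(j+1)(j+2)}{a}\, .
\end{equation}
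The statistic $W_j$ no longer changes once $2^j\geq2n$, so only $O(\log n)$ values of $j$ matter.
One eigendecomposition gives all of them, and the sample is not split.
The regularization is that of \citet{HBM07} and \citet{HSL24}, and the calibration by random signs is in the spirit of \citet{FLR13}.

\begin{lemma}[\textbf{Level}]
\label{lem:level}
If $P=Q$, the test rejects with probability at most $a$.
This holds for every $n$, every distribution and every family of positive semi-definite kernels $k_\nu$.
\end{lemma}

\section{Main results}
\label{sec:main}

\subsection{Comparison of integral operators}

Let $L^2_0$ be the space of mean-zero functions in $L^2(R)$.
To a kernel $k$ we associate the operator $T_k$ on $L^2_0$ defined by $\ip{m}{T_km}=\E[k(Z,Z')m(Z)m(Z')]$, and we abbreviate $T_{g_t}$ to $T_t$.
Then $\MMD^2=4\ip{u}{T_ku}$, and Section~\ref{app:lemmas} shows that
\begin{equation}
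\label{eq:N}
\frac{\norm{T_k}_{\HS}}{2\ip{u}{T_ku}}\leq N(k)\leq\frac{\norm{T_k}_{\HS}}{\ip{u}{T_ku}}\, .
\end{equation}
Under Assumption~\ref{ass}, $\hat\nu$ lies with high probability between $\nu_-=1/(\sqrt2A)$ and $\nu_+=\sqrt{\log(4A)/2}$.
We take $k_*=k_{\nu_-}$ as a deterministic substitute for $k_{\hat\nu}$, and write $T_*$ for its operator.
Finally we set
\[
r_t=\min(1,t^{-1/2})\, ,\qquad \tau_t=\min(1,t)\, .
\]
Our first result says that a direction which is weak for $k_*$ is weak for every Gaussian kernel.

\begin{proposition}[\textbf{Interpolation inequality}]
\label{prop:interp}
Under Assumption~\ref{ass}, for all $t>0$ and $m\in L^2_0$,
\[
\ip{m}{T_tm}\leq C\,\tau_t\,\sqrt{\frac{V(r_t)}{r_t}}\;\norm{m}\,\ip{m}{T_*m}^{1/2}\, .
\]
\end{proposition}

\begin{proof}[Proof (sketch)]
The exponential kernel is a mixture of Gaussian kernels of all bandwidths, so $\ip{m}{T_*m}$ controls local averages of $t\mapsto\ip{m}{T_tm}$.
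This function extends to a bounded holomorphic function of $t$, and such a function cannot have a narrow peak.
See Section~\ref{app:interp}.
\end{proof}

On $\Reals^d$ one could instead compare Fourier transforms, but the constant would then depend on~$d$.

We now attach to each length $r\in(0,1]$ the ridge parameter $\lambda(r)=rV(r)$, which leaves $O(1/V(r))$ degrees of freedom.
The best signal-to-noise ratio available at the median heuristic is measured by
\begin{equation}
\label{eq:Gamma}
\Gamma=\sup_{0<r\leq1}\sqrt{V(r)}\;\ip{u}{T_*(T_*+\lambda(r))^{-1}u}\, .
\end{equation}
Note that $\Gamma\leq\chi^2$.
For an RBF kernel $k$ with $\MMD>0$, set
\[
\bar N(k)=
\begin{cases}
N(k) & \text{if $k$ is Gaussian, of any bandwidth,}\\
N(k)\sqrt{L(\chi^2N(k))} & \text{otherwise.}
\end{cases}
\]

\begin{proposition}[\textbf{Domination of all RBF kernels}]
\label{prop:domination}
Under Assumption~\ref{ass}, $1/\Gamma\leq C\bar N(k)$ for every RBF kernel $k$ with $\MMD>0$.
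\end{proposition}

\begin{proof}[Proof (sketch)]
For $k=g_t$, we cut the spectrum of $T_*$ at the points $\lambda(2^{-j}r_t)$ and split $u$ accordingly.
The size of each piece is controlled by $\Gamma$, and by Prop.~\ref{prop:interp} their contributions to the MMD decrease geometrically.
Condition~(iii) gives a matching lower bound on $\norm{T_t}_{\HS}$.
Mixtures are handled by the Cauchy--Schwarz inequality over scales.
See Section~\ref{app:domination}.
\end{proof}

\subsection{Power of the regularized median test}

\begin{proposition}[\textbf{Finite-sample power}]
\label{prop:power}
Under Assumption~\ref{ass}, if $\Gamma>0$ and
\[
n\geq C\left(\frac{\sqrt{LL(\chi^2/\Gamma)}}{\Gamma}+\frac{\kappa^4}{\Gamma^2}\right)\, ,
\]
then the regularized median test rejects with probability at least $1-\beta$.
\end{proposition}

\begin{proof}[Proof (sketch)]
We condition on the unordered pairs $\{X_i,Y_i\}$.
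This fixes the bandwidth and the ridge parameters, and turns $W_j$ into a quadratic form in independent biased signs.
Its mean is bounded from below by a variational formula, evaluated at one deterministic function.
No concentration of the empirical covariance operator is needed.
See Section~\ref{app:power}.
\end{proof}

\subsection{Oracle inequality for the median heuristic}

Inserting Prop.~\ref{prop:domination} into Prop.~\ref{prop:power} proves our main result.

\begin{theorem}[\textbf{Oracle inequality}]
\label{thm:main}
Suppose that Assumption~\ref{ass} holds.
Let $k$ be any RBF kernel with $\MMD>0$, possibly chosen with full knowledge of $P$ and $Q$, and write $\bar N=\bar N(k)$.
The regularized median test with the exponential kernel has level at most $a$, and has power at least $1-\beta$ as soon as
\begin{equation}
\label{eq:main}
n\geq C\Bigl(\bar N\sqrt{LL(\chi^2\bar N)}+\kappa^4\bar N^2\Bigr)\, .
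\end{equation}
The constant $C$ depends only on $A$, $a$ and $\beta$.
\end{theorem}

Several comments are in order.
\begin{itemize}
\item \emph{The logarithms.}
They involve only $\chi^2N(k)$, the factor by which the competitor falls short of the likelihood ratio test.
They do not depend on how small its bandwidth is compared with the median.

\item \emph{The second term.}
It is dominated by the first when $\kappa^4\bar N\leq1$.
For instance, let $u=\eps\varphi$ with $R$, $\varphi$ and $k$ fixed and $\eps\to0$.
By Eq.~\eqref{eq:N}, the first term grows like $\eps^{-2}$ while the second stays bounded.
The second term matters for differences that are large in amplitude and very fine in scale.
Since $\kappa\leq1$, the loss is at most quadratic even then.
We do not know whether this term can be reduced.

\item \emph{The role of the median.}
The proof uses only that $\hat\nu$ ignores the labels and has the order of the spread of the data.
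In particular, it does not need the distribution of the pairwise distances to have a positive density at its median, as the central limit theorem of \citet{GJK17} does.
\end{itemize}

The median heuristic is most often used with the Gaussian kernel.
For full-dimensional data with bounded support, this choice works as well.

\begin{theorem}[\textbf{Gaussian kernel}]
\label{thm:gauss}
Suppose that $R$ is supported on $[-1,1]^d$ and has a density bounded by $A_0$.
Then the conclusion of Theorem~\ref{thm:main} also holds for the regularized median test with $k_\nu(x,y)=\exp(-\norm{x-y}^2/(2\nu^2))$, with a constant $C$ that depends only on $d$, $A_0$, $a$ and $\beta$.
\end{theorem}

The proof is in Section~\ref{app:gauss}.
It uses exponentially small ridge parameters, as do \citet{LR25} for regression with a fixed Gaussian bandwidth, so this version of the test may require high numerical precision.
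It rests on the link between wide Gaussian kernels and polynomials, which is familiar from the flat limit \citep{Bar23}.

\subsection{Two lower bounds}

We first check that $N(k)$ is a fair benchmark: the Gaussian MMD test does need that many observations.
We exclude only bandwidths so small that a typical sample has no two points within one bandwidth of each other.

\begin{proposition}[\textbf{Sample size of the Gaussian MMD test}]
\label{prop:necessary}
Under Assumption~\ref{ass}, there are $c_0,\beta_0>0$, depending only on $A$, with the following property.
If $k=g_t$, $2\leq n\leq c_0N(k)$ and $n^2V(t^{-1/2})\geq1$, then $\Prob(U_n\leq0)\geq\beta_0$.
Hence every test that rejects only when $U_n>0$ has type II error at least $\beta_0$.
\end{proposition}

Next, the iterated logarithm in Eq.~\eqref{eq:main} cannot be avoided by tuning the bandwidth, nor by any other method.
This is the price of adaptation found by \citet{Spo96} and \citet{Ing00}, whose argument we follow.

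\begin{proposition}[\textbf{The iterated logarithm is necessary}]
\label{prop:loglog}
Let $N\geq4$ and $M=\lfloor\log_2N\rfloor$.
There is a family of pairs $(P,Q)$ with $R$ uniform on $[0,1]$, $\inf_tN(g_t)\leq CN$ and $\kappa^4N\leq1$, such that the following holds.
If $n\leq\frac12N\sqrt{\log M}$, every test of level $a$ has power at most $a+M^{-1/4}$ against some pair of the family.
\end{proposition}

Both results are proved in Section~\ref{app:lower}.

\section{Investigation of two scenarios}
\label{sec:scenarios}

We now ask whether the covering condition and the exponential kernel are needed.
We work with population quantities, as in Section~4 of \citet{GJK17}, so the statements of this section concern signal-to-noise ratios and not finite-sample power.
With $T$ the operator of $k_\nu$, the regularized counterpart of $1/N(k_\nu)$ in Eq.~\eqref{eq:N} is
\[
\varrho(\nu,\lambda)=\frac{\ip{u}{T(T+\lambda)^{-1}u}}{\norm{T(T+\lambda)^{-1}}_{\HS}}\, .
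\]
The plain MMD corresponds to $\lambda\to\infty$.
Let $\eps\in(0,1]$, and consider the following scenarios.

\paragraph{Cluster.}
For $\eta\in(0,1)$, $R$ spreads mass $7/8$ uniformly on $[0,1]$ and mass $1/8$ uniformly on $[-\eta,0]$.
We take $u(x)=\eps\operatorname{sign}(x+\eta/2)$ on $[-\eta,0]$ and $u=0$ elsewhere.
Conditions (i) and (ii) hold uniformly in $\eta$, but (iii) does not.

\paragraph{Helix.}
In $\X=\Reals^4\oplus L^2[0,1]$, $R$ spreads half of its mass uniformly on the torus of points $(\cos\theta,\sin\theta,\cos\phi,\sin\phi)$, and half on the curve $s\mapsto\mathbf{1}_{[0,s]}$, with $s$ uniform on $[0,1]$.
For an integer $p\geq1$, we take $u=\eps\cos(p\theta)$ on the torus and $u=0$ on the curve.
Both pieces have dimension $\gamma=2$, so Assumption~\ref{ass} holds with an absolute constant.

\medskip
Since (i) holds in both scenarios, the median heuristic stays with high probability in a fixed interval $[\nu_-,\nu_+]$.

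\begin{proposition}[\textbf{Limits of regularization}]
\label{prop:scenarios}
There is an absolute constant $C$ such that, for all $\nu\in[\nu_-,\nu_+]$ and $\lambda>0$:
\begin{itemize}
\item in the \textbf{Cluster} scenario, $\inf_tN(g_t)\leq C/\eps^2$, whereas the exponential kernel has $\varrho(\nu,\lambda)\leq C\eps^2\eta^{1/4}$;
\item in the \textbf{Helix} scenario, $\inf_tN(g_t)\leq Cp/\eps^2$, whereas the Gaussian kernel has $\varrho(\nu,\lambda)\leq C\eps^2(C^p/p!)^{1/4}$.
\end{itemize}
\end{proposition}

The proof is in Section~\ref{app:scenarios}.
In the first scenario, the difference hides in a cluster that is much denser than the rest of the data.
A small bandwidth ignores the diffuse part, while a small ridge parameter spends degrees of freedom on it, and the loss is unbounded as $\eta\to0$.
In the second scenario, the Gaussian kernel at the median heuristic is exponentially worse than the best bandwidth for every ridge parameter, although Theorem~\ref{thm:main} applies to the exponential kernel.
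The shape of the kernel is therefore essential to the dimension-free result.

\section{Conclusion and future directions}

The median heuristic can be far too large for the plain MMD test.
For evenly spread data with light tails, however, the Gram matrix of the exponential kernel at this bandwidth already ranks the directions of departure well enough, and it suffices to reweight its eigenvalues.
When $\kappa^4N\leq1$, doing so matches the best Gaussian bandwidth for each pair of distributions, up to a constant and an unavoidable iterated logarithm.

Several questions remain.
We would like to determine the exact loss when $\kappa^4N$ is large.
Our constants are large and not optimized, and we have not studied the test numerically.
We treated samples of equal size, and unbalanced samples should allow better than discarding observations.
Finally, the Cluster scenario suggests computing medians of pairwise distances locally, and it would be interesting to know whether this removes the need for condition~(iii).

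\newpage
\appendix
\section*{Appendix}

Section~\ref{app:lemmas} gathers the technical lemmas.
The main results are proved in Section~\ref{app:main}, the lower bounds in Section~\ref{app:lower}, and Prop.~\ref{prop:scenarios} in Section~\ref{app:scenarios}.

\section{Technical lemmas}
\label{app:lemmas}

We begin with three standard facts.

First, let $\varphi(x)=k(\cdot,x)$ be the feature map of a bounded kernel $k$, and let $\Sigma_P,\Sigma_Q,\Sigma_R$ be its covariance operators under $P,Q,R$.
The operators $\Sigma_R$ and $T_k$ have the same nonzero eigenvalues.
Put $\xi=\varphi(X_1)-\varphi(Y_1)$ and $\delta=\E\xi$.
Then
\[
\E\,\xi\otimes\xi=\Sigma_P+\Sigma_Q+\delta\otimes\delta\, ,\qquad
\Sigma_R=\tfrac12(\Sigma_P+\Sigma_Q)+\tfrac14\,\delta\otimes\delta\, ,
\]
so $2\Sigma_R\preceq\E\,\xi\otimes\xi\preceq4\Sigma_R$.
Since $\E h^2=\norm{\E\,\xi\otimes\xi}_{\HS}^2$, we get
\begin{equation}
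\label{eq:hHS}
2\norm{T_k}_{\HS}\leq(\E h^2)^{1/2}\leq4\norm{T_k}_{\HS}\, ,
\end{equation}
which gives Eq.~\eqref{eq:N}.

Second, for a bounded operator $\Phi$ between Hilbert spaces and $\lambda>0$,
\begin{equation}
\label{eq:variational}
\ip{w}{\Phi\Phi^*(\Phi\Phi^*+\lambda)^{-1}w}=\sup_{G\neq0}\frac{\ip{w}{\Phi G}^2}{\norm{\Phi G}^2+\lambda\norm{G}^2}\, .
\end{equation}
Indeed both sides equal $\ip{\Phi^*w}{(\Phi^*\Phi+\lambda)^{-1}\Phi^*w}$.

Third, suppose that $K=K_1+K_2$ with $K_1,K_2$ positive semi-definite.
By Weyl's inequalities, the eigenvalues of $JKJ$ other than the $\operatorname{rank}K_1$ largest ones sum to at most $\tr K_2$.
Hence
\begin{equation}
\label{eq:trace}
\tr S_\lambda\leq\operatorname{rank}K_1+\frac{\tr K_2}{\lambda}\, .
\end{equation}

\begin{lemma}[\textbf{First consequences of the assumption}]
\label{lem:basic}
Under Assumption~\ref{ass}, for all $t>0$:
\begin{itemize}
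\item[(a)] $V(1)\geq c$;
\item[(b)] $\sup_x\E\exp(-t\norm{x-Z}^2/2)\leq CV(r_t)$;
\item[(c)] the operator norm of $T_t$ is at most $C\tau_tV(r_t)$;
\item[(d)] $\Prob(\hat\nu\notin[\nu_-,\nu_+])\leq2\mathrm{e}^{-n/36}$ for $n\geq2$, and this uses only condition (i).
\end{itemize}
\end{lemma}

\begin{proof}
Condition (i) and Markov's inequality give
\begin{equation}
\label{eq:quartiles}
\Prob\bigl(\norm{Z-Z'}^2\leq A^{-2}\bigr)\leq\tfrac14\, ,\qquad
\Prob\bigl(\norm{Z-Z'}^2>\log(4A)\bigr)\leq\tfrac14\, .
\end{equation}
So $V(\sqrt{\log(4A)})\geq3/4$, and (a) follows from (ii).

For $t\leq1$, (b) follows from (a).
For $t>1$, splitting into dyadic annuli and using (ii), the expectation is at most
$V(r_t)+\sum_{i\geq0}\exp(-4^i/2)V(2^{i+1}r_t)\leq CV(r_t)$.

For $t>1$, (c) follows from (b) and Schur's test.
For $t\leq1$, the kernels $g_t$ and $g_t-1$ define the same operator on $L^2_0$, and $|g_t(x,y)-1|\leq t\norm{x-y}^2$.
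Thus $\norm{T_t}\leq t(\E\norm{Z-Z'}^4)^{1/2}\leq Ct$, and we use (a).

For (d), consider the proportion of pairs $i<l$ such that $(Z_i,Z_l)$ satisfies one given event of Eq.~\eqref{eq:quartiles}.
Its mean is at most $\frac{2n}{2n-1}\cdot\frac14\leq\frac13$, and each of the $2n$ observations changes it by at most $1/n$.
By the bounded differences inequality, it reaches $1/2$ with probability at most $\mathrm{e}^{-n/36}$.
If neither proportion reaches $1/2$, then $A^{-2}\leq H_n\leq\log(4A)$.
\end{proof}

The next lemma is a form of the classical two-constants theorem.
We include a proof because we need the exponent $1/2$.

\begin{lemma}[\textbf{Two constants}]
\label{lem:two}
Let $b=44^{-2}/2$.
If $F$ is holomorphic on the unit disc and $|F|\leq M$, then, with an absolute constant $C$,
\[
\sup_{|z|\leq b}|F(z)|\leq C\Bigl(M\int_b^{2b}|F(x)|\,\mathrm{d}x\Bigr)^{1/2}\, .
\]
\end{lemma}

\begin{proof}
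Assume that $M=1$, and let $I\leq1$ be the integral.
If $I=0$ then $F=0$, so assume that $I>0$.
Let $F_q$ be the Taylor polynomial of $F$ of degree $q$.
By Cauchy's estimates, $|F-F_q|\leq(2b)^q$ on $|z|\leq2b$.
The mean of $|F_q|$ on $[b,2b]$ is therefore at most $I'=I/b+(2b)^q$.

Expand $F_q$ in the Legendre polynomials $P_l(2z/b-3)$.
Since $|P_l|\leq1$ on $[-1,1]$, the $l$-th coefficient is at most $(2l+1)I'$ in modulus.
Laplace's integral formula gives
\begin{equation}
\label{eq:legendre}
|P_l(w)|\leq\bigl(|w|+|w^2-1|^{1/2}\bigr)^l\, ,\qquad w\in\mathbb{C}\, ,
\end{equation}
which is at most $11^l$ for $|w|\leq5$.
So on $|z|\leq b$ we have $|F_q|\leq(q+1)^211^qI'\leq44^qI'$, and hence $|F|\leq44^q(I/b+2\cdot44^{-2q})$.
Take the smallest $q\geq0$ with $44^{-2q}\leq I$.
Then $44^q\leq44I^{-1/2}$, and the result follows.
\end{proof}

\begin{lemma}[\textbf{Noise level of an RBF kernel}]
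\label{lem:noise}
Suppose that Assumption~\ref{ass} holds, and let $k=\int g_t\,\mathrm{d}\mu(t)$.
For $l\geq0$, set $E_l=\{t>0:2^{-l-1}<V(r_t)\leq2^{-l}\}$ and $\mu_l=\int_{E_l}\tau_t\,\mathrm{d}\mu(t)$.
Then
\[
\norm{T_k}_{\HS}^2\geq c\sum_{l\geq0}2^{-l}\mu_l^2\, .
\]
In particular, $\norm{T_t}_{\HS}\geq c\,\tau_t\sqrt{V(r_t)}$.
\end{lemma}

\begin{proof}
Suppose first that $\mu$ is carried by $(0,r^{-2}]$ for some $r\leq1$, and put $\bar\mu=\int\tau_t\,\mathrm{d}\mu$.
By Eq.~\eqref{eq:quartiles},
\[
\tr\Sigma_R=\int\bigl(1-\E g_t(Z,Z')\bigr)\,\mathrm{d}\mu(t)\geq\frac34\int\bigl(1-\mathrm{e}^{-t/A^2}\bigr)\,\mathrm{d}\mu(t)\geq\frac{3\bar\mu}{8A^2}\, .
\]
Let $r'=r/(4A)$, and let $\Pi$ be the orthogonal projection onto the span of $\varphi(\mathcal{C}_{r'})$.
Its rank is at most $A/V(r')\leq C/V(r)$.
We have $\norm{\varphi(x)-\varphi(y)}^2\leq2\norm{x-y}^2\int t\,\mathrm{d}\mu$, and $tr^2\leq\tau_t$ for $t\leq r^{-2}$.
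Condition (iii) thus gives
\[
\tr\bigl((I-\Pi)\Sigma_R\bigr)\leq\E\norm{(I-\Pi)\varphi(Z)}^2\leq2r'^2\int t\,\mathrm{d}\mu\leq\frac{\bar\mu}{8A^2}\, .
\]
Therefore $\bar\mu/(4A^2)\leq\tr(\Pi\Sigma_R)\leq(\operatorname{rank}\Pi)^{1/2}\norm{\Sigma_R}_{\HS}$, that is, $\norm{T_k}_{\HS}\geq c\,\bar\mu\sqrt{V(r)}$.

In general, let $T^{(l)}=\int_{E_l}T_t\,\mathrm{d}\mu(t)$.
For $s\in E_l$, apply the above to the restriction of $\mu$ to $E_l\cap(0,s]$, with $r=r_s$.
The Hilbert--Schmidt norm is monotone on positive operators, so taking the supremum over $s$ yields $\norm{T^{(l)}}_{\HS}\geq c\,2^{-l/2}\mu_l$.
An atom of $\mu$ at $0$ does not contribute to $T_k$, so $T_k=\sum_lT^{(l)}$.
Positive operators have nonnegative Hilbert--Schmidt inner products, hence $\norm{T_k}_{\HS}^2\geq\sum_l\norm{T^{(l)}}_{\HS}^2$.
\end{proof}

\section{Proofs of the main results}
\label{app:main}

\subsection{Proof of Prop.~\ref{prop:interp}}
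\label{app:interp}

We use the subordination formula
\begin{equation}
\label{eq:subordination}
k_\nu=\int_0^\infty g_s\,w_\nu(s)\,\mathrm{d}s\, ,\qquad w_\nu(s)=\frac{s^{-3/2}}{2\nu\sqrt\pi}\exp\Bigl(-\frac{1}{4\nu^2s}\Bigr)\, .
\end{equation}
Assume that $\norm m=1$, and define
\[
F(z)=\E\bigl[\exp(-z\norm{Z-Z'}^2)\,m(Z)m(Z')\bigr]\, .
\]
By (i) and the Cauchy--Schwarz inequality, $F$ is holomorphic and bounded by $\sqrt A$ on $\operatorname{Re}z>-1/2$.
We have $F(0)=0$, and $F(s)=\ip{m}{T_sm}\geq0$ for $s>0$.
Let $b$ be as in Lemma~\ref{lem:two}.
If $t\geq b/2$, then $w_{\nu_-}\geq ct^{-3/2}$ on $[t,2t]$, and Eq.~\eqref{eq:subordination} gives
\begin{equation}
\label{eq:average}
\frac1t\int_t^{2t}F(s)\,\mathrm{d}s\leq C\sqrt t\,\ip{m}{T_*m}\leq\frac{C}{r_t}\ip{m}{T_*m}\, .
\end{equation}

\paragraph{Case $t\geq b/2$.}
By Schur's test and Lemma~\ref{lem:basic}(b), $|F(z)|\leq CV(r_t)$ for $\operatorname{Re}z\geq t/2$.
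Apply Lemma~\ref{lem:two} to $z\mapsto F(t+tz/2)$, and bound the integral by Eq.~\eqref{eq:average}.
At $z=0$ we get $F(t)^2\leq CV(r_t)r_t^{-1}\ip{m}{T_*m}$.
This is the claim, since $\tau_t\geq b/2$.

\paragraph{Case $t<b/2$.}
Apply Lemma~\ref{lem:two} to $z\mapsto F(z/2)$, and use Eq.~\eqref{eq:average} at the point $b/2$.
We get $|F(z)|\leq C\ip{m}{T_*m}^{1/2}$ for $|z|\leq b/2$.
As $F(0)=0$, Schwarz's lemma gives $F(t)\leq Ct\ip{m}{T_*m}^{1/2}$.
This is the claim, since $\tau_t=t$, $r_t=1$ and $V(1)\geq c$.
\qed

\subsection{Three properties of the exponential kernel}

The remaining proofs use the kernels $k_\nu$, the kernel $k_*$ and the function $\lambda$ only through the next lemma, and through the fact that $\lambda$ is positive, nondecreasing and tends to $0$ at $0$.

\begin{lemma}[\textbf{The ridge parameter as a length}]
\label{lem:three}
Under Assumption~\ref{ass}:
\begin{itemize}
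\item[(F1)] for $\nu\in[\nu_-,\nu_+]$, the kernel $k_\nu-ck_*$ is positive semi-definite;
\item[(F2)] for each $r\in(0,1]$, outside an event of probability at most $\beta/6$, $\hat\nu\in[\nu_-,\nu_+]$ implies $\tr S_{n\lambda(r)}\leq C/V(r)$;
\item[(F3)] if $t>0$, $j\geq0$ and $m\in L^2_0$ satisfy $\ip{m}{T_*m}\leq\lambda(2^{-j}r_t)\norm m^2$, then
\[
\ip{m}{T_tm}\leq C\tau_t\,2^{-j/2}\sqrt{V(r_t)V(2^{-j}r_t)}\,\norm m^2\, .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(F1) holds because $w_\nu\geq(\nu_-/\nu_+)w_{\nu_-}$, and (F3) is immediate from Prop.~\ref{prop:interp}.

For (F2), let $K_1$ be the Gram matrix of the projections of the features $k_{\hat\nu}(\cdot,Z_i)$ onto the span of the features of $\mathcal{C}_r$, and let $K_2=K-K_1$.
Then $\operatorname{rank}K_1\leq A/V(r)$.
The squared distance between the features of $x$ and $y$ is at most $2\norm{x-y}/\hat\nu$, so $\tr K_2\leq(2/\hat\nu)\sum_i\dist(Z_i,\mathcal{C}_r)$.
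This sum has mean at most $2nr$.
We conclude by Markov's inequality and Eq.~\eqref{eq:trace}.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:domination}}
\label{app:domination}

\paragraph{Step 1: Gaussian kernels.}
Fix $t>0$, and write $V_j=V(2^{-j}r_t)$ and $\lambda_j=\lambda(2^{-j}r_t)$.
Decompose $u=u_\infty+\sum_{j\geq0}u_j$ along the spectrum of $T_*$.
Here $u_0$ corresponds to the eigenvalues in $(\lambda_0,\infty)$, $u_{j+1}$ to those in $(\lambda_{j+1},\lambda_j]$, and $u_\infty$ to the eigenvalue $0$.
Since $x/(x+\lambda_j)\geq1/2$ for $x\geq\lambda_j$, Eq.~\eqref{eq:Gamma} gives
\[
\norm{u_j}^2\leq2\Gamma/\sqrt{V_j}\, ,\qquad j\geq0\, .
\]
By Lemma~\ref{lem:basic}(c), $\ip{u_0}{T_tu_0}\leq C\tau_t\Gamma\sqrt{V_0}$.
By (F3) and $V_j\leq AV_{j+1}$,
\[
\ip{u_{j+1}}{T_tu_{j+1}}\leq C\tau_t2^{-j/2}\sqrt{V_0V_j}\,\frac{2\Gamma}{\sqrt{V_{j+1}}}\leq C\,2^{-j/2}\tau_t\Gamma\sqrt{V_0}\, .
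\]
Finally, (F3) applies to $u_\infty$ for every $j$, so $\ip{u_\infty}{T_tu_\infty}=0$.
The map $m\mapsto\ip{m}{T_tm}^{1/2}$ is a continuous seminorm.
Summing the square roots of these bounds, we obtain
\begin{equation}
\label{eq:signal}
\ip{u}{T_tu}\leq C\tau_t\,\Gamma\sqrt{V(r_t)}\, .
\end{equation}
In particular, $\Gamma>0$ as soon as some RBF kernel has $\MMD>0$.
Together with Lemma~\ref{lem:noise} and Eq.~\eqref{eq:N}, this gives $N(g_t)\geq c/\Gamma$.

\paragraph{Step 2: Mixtures.}
Lemma~\ref{lem:basic}(c) also gives $\ip{u}{T_tu}\leq C\tau_t\chi^2V(r_t)$.
Put $y=\chi^2/\Gamma\geq1$.
With the notation of Lemma~\ref{lem:noise}, Eq.~\eqref{eq:signal} and the Cauchy--Schwarz inequality yield
\begin{align*}
\ip{u}{T_ku}&\leq C\Gamma\sum_l2^{-l/2}\mu_l\min(1,y2^{-l/2})\\
&\leq C\Gamma\norm{T_k}_{\HS}\Bigl(\sum_l\min(1,y^22^{-l})\Bigr)^{1/2}\leq C\Gamma\norm{T_k}_{\HS}\sqrt{L(y)}\, .
\end{align*}
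By Eq.~\eqref{eq:N}, $1/\Gamma\leq CN(k)\sqrt{L(y)}$.
Multiplying by $\chi^2$ and using $L(y)\leq Cy$, we get $\sqrt y\leq C\chi^2N(k)$.
Hence $L(y)\leq CL(\chi^2N(k))$, which completes the proof.
\qed

\subsection{Proofs of Lemma~\ref{lem:level} and Prop.~\ref{prop:power}}
\label{app:power}

\paragraph{Step 1: Conditioning on the unordered pairs.}
Let $e_1,\dots,e_n$ be independent uniform signs, independent of the data.
Set $(\tilde X_i,\tilde Y_i)=(X_i,Y_i)$ if $e_i=1$, and $(\tilde X_i,\tilde Y_i)=(Y_i,X_i)$ otherwise.
Let $\F$ be the $\sigma$-field generated by these pairs.
The triple $(\tilde X_i,\tilde Y_i,e_i)$ has density $\frac12(1+eu(x))(1-eu(y))$ with respect to $R\otimes R$ and the counting measure.
So, given $\F$, the $e_i$ are independent with means
\[
v_i=\frac{u(\tilde X_i)-u(\tilde Y_i)}{1-u(\tilde X_i)u(\tilde Y_i)}\, .
\]
Distinguishing whether $|u(\tilde X_i)u(\tilde Y_i)|\leq1/2$ or not, and using $|v_i|\leq 1$, we see that $|v_i|\leq4\max(|u(\tilde X_i)|,|u(\tilde Y_i)|)$.
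Both $\tilde X_i$ and $\tilde Y_i$ have law $R$, hence $\E v_i^4\leq512\kappa^4$.

The quantities $\hat\nu$, $\hat\lambda_j$ and $\tr S_\lambda$ do not depend on the order of the pooled sample, so they are $\F$-measurable.
Let $\tilde S_\lambda$ be the regularized Gram matrix of $\tilde X_1,\dots,\tilde X_n,\tilde Y_1,\dots,\tilde Y_n$.
Let $D:\Reals^n\to\Reals^{2n}$ be the map $w\mapsto(w,-w)$.
For a given $j$, set $B=D^\top\tilde S_{\hat\lambda_j}D$.
This matrix is positive semi-definite and $\F$-measurable, and
\begin{equation}
\label{eq:B}
W_j=e^\top Be-\tr B\, ,\qquad\norm B\leq2\, ,\qquad\tr B^2\leq2\tr B\leq2^{j+2}\, .
\end{equation}

\paragraph{Step 2: The level.}
If $P=Q$, the signs are uniform given $\F$.
For independent uniform signs, a positive semi-definite matrix $B$ and $x>0$, \citet{HKZ12} prove that
\[
\Prob\Bigl(e^\top Be-\tr B>2\sqrt{x\tr B^2}+2\norm Bx\Bigr)\leq\mathrm{e}^{-x}\, .
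\]
By Eq.~\eqref{eq:B}, the event in Eq.~\eqref{eq:test} has probability at most $\mathrm{e}^{-x_j}$.
These bounds sum to $a$, which proves Lemma~\ref{lem:level}.

\paragraph{Step 3: The signal.}
Let $\norm\cdot_*$ be the norm of the reproducing kernel Hilbert space of $k_*$.
Apply Eq.~\eqref{eq:variational} to $\Phi G=G-\E G(Z)\in L^2_0$, for which $\Phi\Phi^*=T_*$.
By the definition of $\Gamma$, there are $r\in(0,1]$ and a function $G$ such that, with $V=V(r)$ and $\Delta=\E[u(Z)G(Z)]>0$,
\begin{equation}
\label{eq:witness}
\frac{\Delta^2}{\Var G(Z)+\lambda(r)\norm G_*^2}\geq\frac{\Gamma}{2\sqrt V}\, .
\end{equation}
The left-hand side is at most $\chi^2$, so $1/V\leq4(\chi^2/\Gamma)^2$.
Let $j$ be the smallest integer with $2^j\geq C/V$, where $C\geq1$ is the constant of (F2).
This index is deterministic.
It satisfies $x_j\leq C\,LL(\chi^2/\Gamma)$ and $x_j\leq C2^j$, so the threshold in Eq.~\eqref{eq:test} is at most $C\sqrt{LL(\chi^2/\Gamma)/V}$.

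By hypothesis $n\geq n\Gamma$, and $n\Gamma$ exceeds a constant that we may choose as large as we like.
Each of the following five statements then fails with probability at most $\beta/6$.
\begin{itemize}
\item $\hat\nu\in[\nu_-,\nu_+]$, by Lemma~\ref{lem:basic}(d).
\item The implication in (F2) holds.
\item $\sum_{i\leq2n}(G(Z_i)-\E G(Z))^2\leq Cn\Var G(Z)$, by Markov's inequality.
\item $\sum_{i\leq n}v_i^4\leq Cn\kappa^4$, by Markov's inequality.
\item $\sum_{i\leq n}v_i(G(\tilde X_i)-G(\tilde Y_i))\geq n\Delta$.
Indeed the terms are independent and equal $\E[G(X_i)-G(Y_i)\mid\F]$.
They have mean $2\Delta$ and second moment at most $4\Var G(Z)$.
By Chebyshev's inequality and Eq.~\eqref{eq:witness}, the probability of failure is at most $4\Var G(Z)/(n\Delta^2)\leq8/(n\Gamma)$.
\end{itemize}
All five statements are $\F$-measurable.
Suppose that they hold.
Then $\hat\lambda_j\leq n\lambda(r)$, so $\tilde S_{\hat\lambda_j}\succeq\tilde S_{n\lambda(r)}$.
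By (F1) and the inclusion theorem of \citet{Aro50}, $G$ belongs to the space of $k_{\hat\nu}$, with squared norm at most $C\norm G_*^2$.
Now apply Eq.~\eqref{eq:variational} to the map that sends a function of this space to the centered vector of its values on the sample, and to $w=Dv$.
Since $w$ has zero sum,
\begin{equation}
\label{eq:s}
s:=v^\top Bv\geq\frac{(n\Delta)^2}{Cn\Var G(Z)+Cn\lambda(r)\norm G_*^2}\geq\frac{c\,n\Gamma}{\sqrt V}\, .
\end{equation}

\paragraph{Step 4: The fluctuations.}
By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:B},
\[
\E[W_j\mid\F]=s-\sum_iv_i^2B_{ii}\geq s-\Bigl(\tr B^2\sum_iv_i^4\Bigr)^{1/2}\geq s-\frac{C\sqrt n\,\kappa^2}{\sqrt V}\, .
\]
Let $B^\circ$ be $B$ with its diagonal set to zero, and let $\zeta=e-v$.
Then $W_j-\E[W_j\mid\F]=2\zeta^\top B^\circ v+\zeta^\top B^\circ\zeta$.
Given $\F$, the $\zeta_i$ are independent and centered with variances at most $1$, so these two terms are uncorrelated.
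Moreover $\norm{B^\circ v}^2\leq2\norm{Bv}^2+2\tr B^2\leq4s+2\tr B^2$.
Therefore
\[
\Var(W_j\mid\F)\leq4\norm{B^\circ v}^2+2\tr B^2\leq16s+C/V\, .
\]
By Chebyshev's inequality and Eq.~\eqref{eq:s}, with conditional probability at least $1-\beta/6$,
\[
W_j\geq\frac s2-\frac{C(1+\sqrt n\,\kappa^2)}{\sqrt V}\geq\frac{c\,n\Gamma-C(1+\sqrt n\,\kappa^2)}{\sqrt V}\, .
\]
This exceeds the threshold when $n\Gamma$ is larger than a large enough multiple of both $\sqrt{LL(\chi^2/\Gamma)}$ and $\sqrt n\,\kappa^2$.
That is the hypothesis of Prop.~\ref{prop:power}.
\qed

\subsection{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

In this proof, constants may depend on $d$ and $A_0$.
Assumption~\ref{ass} holds with $V(r)\asymp r^d$ for $r\leq1$.
Let $k_\nu$ be the Gaussian kernel, and set
\[
k_*=k_{\nu_+}\, ,\qquad\lambda(r)=q^{-2q}\quad\text{with } q=\lceil1/r\rceil\, .
\]
It suffices to verify (F1)--(F3) for these choices.
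Sections~\ref{app:domination} and~\ref{app:power} then apply unchanged, with $\Gamma$ defined by Eq.~\eqref{eq:Gamma}.

\paragraph{(F1).}
The spectral density of $k_\nu$ is $(2\pi)^{-d/2}\nu^d\exp(-\nu^2\norm\omega^2/2)$.
For $\nu\in[\nu_-,\nu_+]$, it is at least $(\nu_-/\nu_+)^d$ times that of $k_*$.

\paragraph{(F2).}
Write
\[
k_\nu(x,y)=\exp\Bigl(-\frac{\norm x^2+\norm y^2}{2\nu^2}\Bigr)\sum_{i\geq0}\frac{\ip xy^i}{\nu^{2i}i!}\, .
\]
The terms with $i<M$ form a kernel of rank at most $M^d$.
The other terms form a positive semi-definite kernel.
Its diagonal is a Poisson tail probability, which is at most $(d/\nu_-^2)^M/M!$ on the cube.
Take $M=C_1q$, with an integer $C_1\geq\max(2,\mathrm{e}d/\nu_-^2)$.
Then this tail is at most $q^{-2q}$, and Eq.~\eqref{eq:trace} gives $\tr S_{n\lambda(r)}\leq(C_1q)^d+2\leq C/V(r)$.

\paragraph{(F3).}
Let $q=\lceil2^j/r_t\rceil$, and suppose that $\norm m=1$ and $\ip{m}{T_*m}\leq q^{-2q}$.
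If $q$ is bounded by a constant, then so is $j$, and (F3) follows from Lemma~\ref{lem:basic}(c).
We may thus assume that $q$ is large.

Consider the entire function $\psi(\omega)=\E[m(Z)\exp(\mathrm{i}\,\omega\cdot Z)]$ on $\mathbb{C}^d$, and its Taylor polynomial $\psi_q$ of total degree $q-1$.
Then
\begin{equation}
\label{eq:taylor}
|\psi(\omega)-\psi_q(\omega)|\leq\sum_{i\geq q}\frac{(\sqrt d\,\norm\omega)^i}{i!}\, .
\end{equation}
The quantity $\ip{m}{T_*m}$ is the integral of $|\psi|^2$ against the spectral density of $k_*$.
So $\psi$ has norm at most $Cq^{-q}$ in $L^2([-1,1]^d)$, and by Eq.~\eqref{eq:taylor} the norm of $\psi_q$ is at most $(C/q)^q$.
Expanding $\psi_q$ in products of Legendre polynomials and using Eq.~\eqref{eq:legendre}, we get $|\psi_q(\omega)|\leq(C\Omega/q)^q$ whenever $\Omega\geq1$, $\omega\in\mathbb{C}^d$ and $\norm\omega\leq\Omega$.
Take $\Omega=c_1q$ with $c_1$ small enough, which is allowed since $q$ is large.
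Using Eq.~\eqref{eq:taylor} again, $|\psi|\leq2^{-q}$ on the complex ball of radius $\Omega$.
As $\psi(0)=0$, Schwarz's lemma improves this to $|\psi(\omega)|\leq2^{-q}\norm\omega$ on that ball.

Outside the ball we use Plancherel's theorem, which gives $\int_{\Reals^d}|\psi|^2\leq(2\pi)^dA_0$.
Altogether,
\[
\ip{m}{T_tm}=\int_{\Reals^d}|\psi(\omega)|^2\,\frac{\mathrm{e}^{-\norm\omega^2/(4t)}}{(4\pi t)^{d/2}}\,\mathrm{d}\omega\leq Ct\,4^{-q}+Ct^{-d/2}\mathrm{e}^{-c_1^2q^2/(4t)}\leq Ct\,q^{-d-2}\, ,
\]
where the last step uses $\mathrm{e}^{-x}\leq Cx^{-d/2-1}$.
Since $tr_t^2=\tau_t$, the right-hand side is at most $C\tau_tr_t^d2^{-j(d+2)}$.
This implies (F3).
\qed

\section{Proofs of the lower bounds}
\label{app:lower}

\subsection{Proof of Prop.~\ref{prop:necessary}}

Put $\theta=\E h$ and $\sigma^2=\E h^2$, so that $\theta\leq c_0\sigma/n$.
With $z_i=(X_i,Y_i)$, the Hoeffding decomposition reads
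\[
n(n-1)U_n=\Lambda+\Xi\, ,\qquad\Lambda=n(n-1)\theta+2(n-1)\sum_ih_1(z_i)\, ,\qquad\Xi=\sum_{i\neq l}h_2(z_i,z_l)\, ,
\]
where $h_1$ is centered and $h_2$ is degenerate.
In the notation of Section~\ref{app:lemmas}, $\E h_1^2\leq\ip{\delta}{(\E\,\xi\otimes\xi)\delta}\leq\sigma\theta$.
Hence, for $c_0$ small,
\[
\E\Lambda^2\leq5c_0n^2\sigma^2\, ,\qquad\E\Xi^2=2n(n-1)(\sigma^2-\theta^2-2\E h_1^2)\geq n^2\sigma^2/2\, .
\]
Randomization and Khintchine's inequality for degenerate $U$-statistics \citep[Sections~3.2 and~3.5]{dlPG99} give $\E\Xi^4\leq C\,\E(\sum_{i\neq l}h_2(z_i,z_l)^2)^2$, with an absolute constant.
We claim that this is at most $Cn^4\sigma^4$.
By Eq.~\eqref{eq:hHS} and Lemma~\ref{lem:noise}, $\sigma^2\geq c\tau_t^2V$ with $V=V(r_t)$.
Recall also that $P,Q\leq2R$.
\begin{itemize}
\item If $t\leq1$, then $|h|$ is at most $t$ times a sum of four squared distances.
So $\E h_2^4\leq Ct^4\leq C\sigma^4$ by (i), and the claim follows from Minkowski's inequality.
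\item If $t>1$, then $|h_2|\leq8$, and $\sup_z\E h_2(z,z_1)^2\leq CV$ by Lemma~\ref{lem:basic}(b).
Expanding the square and sorting the terms by the number of shared indices gives the bound $C(n^4V^2+n^3V^2+n^2V)$.
The claim follows because $n^2V\geq1$.
\end{itemize}
H\"older's inequality now gives $\E|\Xi|\geq cn\sigma$.
Since $\Xi$ is centered, its negative part has mean $\E|\Xi|/2$.
By the Paley--Zygmund inequality, $\Prob(\Xi\leq-c_1n\sigma)\geq2\beta_0$ for some $c_1,\beta_0>0$ that depend only on $A$.
Finally, $\Prob(\Lambda>c_1n\sigma)\leq5c_0/c_1^2\leq\beta_0$ if $c_0$ is small enough.
\qed

\subsection{Proof of Prop.~\ref{prop:loglog}}

For $1\leq j\leq M$, cut $[0,1]$ into $2^j$ equal cells, and set $\eps_j^2=2^{j/2}/N$.
The family consists of all $u$ that, for some $j$, equal $\eps_j$ on one half of each cell and $-\eps_j$ on the other half, in either order.
Then $\kappa^4N=2^j/N\leq1$.

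Let $r=c_12^{-j}$ and $t=r^{-2}$.
Since $u$ has at most $2^{j+1}$ jumps,
\[
\ip{u}{T_tu}=\eps_j^2\iint g_t-\frac12\iint g_t(x,y)(u(x)-u(y))^2\geq\eps_j^2(cr-C2^jr^2)\geq c\,\eps_j^2r
\]
for $c_1$ small enough.
Also $\norm{T_t}_{\HS}^2\leq\iint g_t^2\leq Cr$.
By Eq.~\eqref{eq:N}, $N(g_t)\leq CN$.

Draw $j$ uniformly, and then the $2^j$ orders uniformly and independently.
Let $\mathcal{L}$ be the averaged likelihood ratio of the $2n$ observations with respect to $P=Q=R$, and let $\E_0$ be the expectation under the latter.
Then $\E_0\mathcal{L}^2=\E(1+\ip{u}{u'})^{2n}$, where $u'$ is an independent copy of $u$.
If the two levels differ, then $\ip u{u'}=0$.
If both equal $j$, then $\ip u{u'}$ is $\eps_j^22^{-j}$ times a sum of $2^j$ independent signs, and the conditional expectation is at most $\exp(2n^2\eps_j^42^{-j})=\exp(2n^2/N^2)\leq\sqrt M$.
So $\E_0(\mathcal{L}-1)^2\leq M^{-1/2}$.
By the Cauchy--Schwarz inequality, the average power of a test of level $a$ is at most $a+M^{-1/4}$.
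\qed

\section{Proof of Prop.~\ref{prop:scenarios}}
\label{app:scenarios}

The exponential kernel on $[0,1]$ and the Gaussian kernel on the helix both have the form $\exp(-\alpha|s-s'|)$, with $\alpha$ in a fixed compact subset of $(0,\infty)$.
The $i$-th eigenvalue of this kernel on $L^2[0,1]$ is $2\alpha/(\alpha^2+\omega_i^2)$ for some $\omega_i\in((i-1)\pi,i\pi)$.
Restrict $T$ to mean-zero functions carried by this piece of the support.
By the min-max principle, the $i$-th eigenvalue of $T$ is at least $ci^{-2}$ in both scenarios.
Hence
\[
\norm{T(T+\lambda)^{-1}}_{\HS}\geq c\min(\lambda^{-1/4},\lambda^{-1})\, .
\]
Put $y=\ip u{Tu}/\eps^2\leq1$.
The numerator of $\varrho$ is at most $\eps^2\min(1,y/\lambda)$.
Therefore $\varrho(\nu,\lambda)\leq C\eps^2y^{1/4}$ for all $\lambda>0$.

\paragraph{Cluster.}
Since $u$ has mean zero and is carried by an interval of length $\eta$, on which $|k_\nu-1|\leq\eta/\nu$, we have $y\leq C\eta$.
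For $t=\eta^{-2}$, rescaling shows that $\ip u{T_tu}/\eps^2$ is a positive absolute constant.
As $\norm{T_t}_{\HS}\leq1$, we get $N(g_t)\leq C/\eps^2$.

\paragraph{Helix.}
On the torus, $g_t=\exp(2t\cos(\theta-\theta')+2t\cos(\phi-\phi')-4t)$.
With $I_p$ the modified Bessel function,
\[
\ip u{T_tu}=\frac{\eps^2}{8}\,\mathrm{e}^{-4t}I_p(2t)I_0(2t)\, .
\]
We have $I_p(2t)\leq t^pI_0(2t)/p!$ and $I_0(2t)\leq\mathrm{e}^{2t}$.
Taking $t=1/(2\nu^2)\leq C$ gives $y\leq C^p/p!$.
For $t=p^2$, both $\mathrm{e}^{-2t}I_p(2t)$ and $\mathrm{e}^{-2t}I_0(2t)$ are of order $1/p$.
Indeed, they are the probabilities that a difference of two independent Poisson variables of mean $t$ equals $p$ and $0$, and the local limit theorem applies.
Moreover $\norm{T_t}_{\HS}^2\leq CV(1/p)\leq C/p^2$ by Lemma~\ref{lem:basic}(b).
By Eq.~\eqref{eq:N}, $N(g_t)\leq Cp/\eps^2$.
\qed

\end{document}
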